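# Best attainable efficiency in unbiased estimation of relative risk, odds ratio and related parameters with a prescribed sample size ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Two populations yield independent binary observations with parameters $p_1$ and $p_2$. A function $\zeta(p_1,p_2)$ is to be estimated without bias by sequential sampling, with average sample sizes of order $n$ that are exactly in a prescribed rational ratio. This paper finds the order of the smallest possible loss of efficiency relative to the Cramér–Rao bound, in the worst case over a compact parameter set with non-empty interior. The function is assumed to be analytic, with non-vanishing partial derivatives and at most polynomial growth at the boundary. All procedures with continuous average sample sizes and locally bounded variance are allowed. Exactly three cases occur, and each is characterized: the optimal loss is zero, of order $n^{-2}$, or of order $n^{-1}$. For the relative risk it is zero if the ratio of the first sample size to the second is an integer, and of order $n^{-2}$ otherwise. It is of order $n^{-2}$ for the log relative risk, and of order $n^{-1}$ for the odds ratio and its logarithm.

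## 1 Introduction

Consider two populations in which a binary attribute occurs with unknown probabilities $p_1,p_2\in(0,1)$, and write $q_i=1-p_i$. They are usually compared through the *relative risk* (RR) or the *odds ratio* (OR),
$$
\theta=\frac{p_1}{p_2},\qquad \psi=\frac{p_1q_2}{p_2q_1},
$$
or through their logarithms (LRR and LOR). None of these has an unbiased estimator with fixed sample sizes.

Mendo (2025) gave sequential unbiased estimators of all four. Their mean-square error (MSE), taken in a relative sense for RR and OR, is below a target $A$, and the ratio of sample sizes is controlled. The control is approximate with *element sampling*, where observations are requested one at a time. It is exact with *group sampling*, where each batch has $l_1$ observations from the first population and $l_2$ from the second.

The sample sizes are of order $n=1/A$, and performance is measured by the efficiency $\eta$ relative to the Cramér–Rao bound. For element sampling, the bounds in that work give a *loss* $1-\eta=O(n^{-1/2})$ for OR and LOR, and the same for RR and LRR in the limit of a rare attribute. With equal sample sizes, Mendo (2026) obtained $O(n^{-1})$ for all four parameters in that limit.

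This paper determines how small the loss can be when the average sample sizes are of order $n$ and exactly in a rational ratio $\lambda=l_1/l_2$. The loss is taken in the worst case over a compact parameter set $K$ with non-empty interior, and procedures are subject to the mild regularity conditions of Section 2.1.

| Parameter | Optimal loss |
|---|---|
| RR, $\lambda$ an integer | $0$ |
| RR, $\lambda$ not an integer | of order $n^{-2}$ |
| LRR | of order $n^{-2}$ |
| OR, LOR | of order $n^{-1}$ |

These are instances of Theorem 1, which shows that no other order occurs within a large class of analytic parameters. A loss below order $n^{-1}$ is possible exactly when the level curves of the parameter are concurrent or parallel lines. A loss below order $n^{-2}$ is possible only when zero loss is.

The lower bounds allow arbitrary adaptive element sampling, and the upper bounds need only group sampling. Sampling in groups therefore does not change the optimal order. If the MSE must also be asymptotically equal to the target $A$ throughout $K$, the optimal loss is of order $A$ for all four parameters (Corollary 2).

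Two lines of earlier work are closest.

- Exact attainment of the sequential bound of Wolfowitz (1947) was characterized by DeGroot (1959) for one binomial population, by Bhat and Kulkarni (1966) for multinomial trials and by Bai (1975) for Markov chains; see also Stefanov (1986). The zero-loss procedures below are classical direct and inverse sampling plans. These characterizations do not quantify the loss when the bound is not attained.
- Okamoto, Amari and Takeuchi (1991) showed that a stopping rule acts as a conformal change of the geometry of the model, and can cancel curvature terms in the variance expansion of bias-corrected estimators; see also Kumon, Takemura and Takeuchi (2011). The idea behind equation (4) is theirs.

To the author's knowledge, what is new here is the classification of optimal orders, its validity against all the procedures described, and the attainment of order $n^{-2}$ with exact unbiasedness.

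The construction borrows three tools: randomized multilevel debiasing (McLeish, 2011; Rhee and Glynn, 2015; Blanchet and Glynn, 2015), smoothing by a density with compactly supported Fourier transform (as in Stone, 1965), and stopping boundaries of the kind used in nonlinear renewal theory (Woodroofe, 1982).

Throughout, $p=(p_1,p_2)$ and $\Omega=(0,1)^2$, and $l_1,l_2$ are coprime positive integers. Subscripts on $\zeta$ and $u$ denote partial derivatives, and $\partial_e$ is the derivative along a vector $e$. The two data streams are divided into consecutive groups of $l_1$ and $l_2$ observations. The vector of the two success proportions in group $t$ is $Y_t$, its finite range is $\mathcal Y$, and $\bar Y_t$ is the mean of $Y_1,\dots,Y_t$. The letters $c,C$ denote positive constants independent of $n$, and $O(n^{-\infty})$ means $O(n^{-M})$ for every $M$.

Section 2 states the results. Section 3 proves the lower bounds, Section 4 constructs the estimators, and Section 5 concludes. The Appendix analyzes the stopping rule.

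## 2 Efficiency with a prescribed sample size ratio

### 2.1 Procedures and efficiency

The parameter $\zeta$ is assumed to be real-analytic on $\Omega$, with
$$
\zeta_1\zeta_2\neq0,\qquad |\zeta|\le C(p_1q_1p_2q_2)^{-C}\qquad\text{on }\Omega. \tag{1}
$$
RR, LRR, OR and LOR satisfy these conditions.

At each step a *procedure* either stops or selects the population to be observed next, using past data and independent randomization. It ends with $N_i$ observations and $S_i$ successes from population $i$, and outputs $\hat\zeta$. It is called *valid* if, on $\Omega$:

- $\hat\zeta$ is unbiased and has locally bounded variance;
- $\mathrm E_p[N_i]=l_i\,m(p)$ for $i=1,2$, where $m$ is finite, positive and continuous.

Its *efficiency* is the Cramér–Rao bound for these average sample sizes divided by the variance:
$$
\eta(p)=\frac{v(p)}{m(p)\operatorname{Var}_p[\hat\zeta]},\qquad v=\sum_{i=1}^2\frac{\zeta_i^2p_iq_i}{l_i}. \tag{2}
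$$
Let $s_i=S_i/l_i$, $t_i=N_i/l_i$ and $U_i=s_i-p_it_i$. The following is the usual projection form of the information inequality.

**Lemma 1.** *For a valid procedure, $\operatorname{Var}_p[\hat\zeta]-v/m$ is the squared $L^2$ distance from $\hat\zeta-\zeta(p)$ to the span of $U_1,U_2$. In particular $\eta\le1$. Moreover,*
$$
m(p)\big(\hat\zeta-\zeta(p)\big)=\sum_i\zeta_i(p)(s_i-p_it_i)+Q(p),\qquad \mathrm E_p[Q(p)^2]=mv\,(1/\eta-1). \tag{3}
$$

*Proof.* The stopped data have density $\Lambda_p=\prod_ip_i^{S_i}q_i^{N_i-S_i}$ with respect to a measure independent of $p$. The scores are $l_iU_i/(p_iq_i)$. Optional stopping gives $\mathrm E[U_i]=0$, $\mathrm E[U_1U_2]=0$ and $\mathrm E[U_i^2]=mp_iq_i/l_i$. The Fisher information is thus continuous, so $\sqrt{\Lambda_p}$ is differentiable in $L^2$ (van der Vaart, 1998, lemma 7.6).

Now write
$$
\zeta(p')-\zeta(p)=\int\hat\zeta\big(\sqrt{\Lambda_{p'}}+\sqrt{\Lambda_p}\big)\cdot\big(\sqrt{\Lambda_{p'}}-\sqrt{\Lambda_p}\big).
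$$
As $p'\to p$, the first factor is bounded in $L^2$ and converges pointwise, hence weakly. Therefore $\mathrm E[\hat\zeta U_i]=\zeta_ip_iq_i/l_i$. The projection of $\hat\zeta-\zeta$ on the span is then $\sum_i\zeta_iU_i/m$, whose squared norm is $v/m$. ∎

Fix a compact set $K\subset\Omega$ with non-empty interior. A sequence of valid procedures indexed by $n$ has *size $n$* if $cn\le m\le Cn$ on $K$. Its *loss* is
$$
\mathcal L_n=\sup_{p\in K}\,(1-\eta(p)).
$$
The *optimal loss is of order $n^{-\beta}$* if some sequence of size $n$ has $\mathcal L_n=O(n^{-\beta})$ and every such sequence has $\liminf n^\beta\mathcal L_n>0$.

### 2.2 Pencil parameters

Call $\zeta$ a *pencil parameter* if $\zeta=f(L_1/L_2)$ on some non-empty open set, where $f$ is analytic and $L_1,L_2$ are affine functions of $p$. Its level curves there are concurrent or parallel lines. This property is equivalent to the solvability of
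$$
\partial_e^2\zeta=2\,\partial_e\zeta\;\partial_e\log\nu\qquad\text{for all }e\in\mathbb R^2. \tag{4}
$$

**Lemma 2.** *$\zeta$ is a pencil parameter if and only if (4) has a positive analytic solution $\nu$ on some open rectangle. In that case $\nu$ extends to a solution on $\Omega$, unique up to a constant factor, and $\zeta$ has the form $f(L_1/L_2)$ near every point.*

*Proof.* If $\zeta=f(L_1/L_2)$, take $\nu=\sqrt{|f'(L_1/L_2)|}/|L_2|$. Then
$$
\partial_e\zeta/\nu^2=\pm(L_2\,\partial_eL_1-L_1\,\partial_eL_2)
$$
is constant along lines of direction $e$, which is (4).

Any solution satisfies $d\log\nu=\sum_i\zeta_{ii}\,dp_i/(2\zeta_i)$. This form is analytic on $\Omega$. If it is closed and satisfies (4) on a rectangle, the same holds on all of $\Omega$, where it can be integrated. This proves extension and uniqueness.

Assume now (4), and put $u=1/\nu$, so that $u\zeta_{ij}=-u_i\zeta_j-u_j\zeta_i$. Define the affine functions
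$$
\ell_p(x)=u(p)\nabla\zeta(p)\cdot(x-p),\qquad k_p(x)=u(p)+\nabla u(p)\cdot(x-p).
$$
Differentiation gives $\partial\ell_p/\partial p_j=-\zeta_j(p)\,k_p$. Near any point $p^*$ it follows that $\ell_p=\ell(\zeta(p))$ for an analytic curve $\ell(z)$ of non-zero affine functions, and that $k_p=-\ell'(\zeta(p))$.

Both $\ell_p$ and $\partial k_p/\partial p_j$ vanish at $x=p$. Hence $\ell(z)$ and $\ell''(z)$ both vanish on the level curve $\zeta=z$, so $\ell''(z)$ is a scalar multiple of $\ell(z)$. Solving this linear differential equation gives
$$
\ell(z)=\phi_1(z)\,\ell_{p^*}-\phi_2(z)\,k_{p^*},
$$
with $\phi_1=\phi_2'=1$ and $\phi_2=0$ at $z=\zeta(p^*)$. Evaluating at $z=\zeta(p)$, $x=p$ yields $\ell_{p^*}(p)/k_{p^*}(p)=(\phi_2/\phi_1)(\zeta(p))$, and $\phi_2/\phi_1$ is locally invertible. ∎

The solution $\nu$ is called the *natural profile* of $\zeta$. It is $1/p_2$ for RR and $1/\sqrt{p_1p_2}$ for LRR.

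### 2.3 Optimal order of the loss

**Theorem 1.** *Let $\zeta$ be analytic on $\Omega$ and satisfy (1), and let $K\subset\Omega$ be compact with non-empty interior.*

*(a) Suppose that $\zeta$ is affine, or that for some $i$ with $l_i=1$ one of $p_i\zeta$, $q_i\zeta$ is affine. Then there are valid procedures of size $n$ with $\eta\equiv1$.*

*(b) For every other pencil parameter, the optimal loss is of order $n^{-2}$.*

*(c) If $\zeta$ is not a pencil parameter, the optimal loss is of order $n^{-1}$.*

*In each case the upper bound is attained with group sampling.*

The lower bounds are Propositions 1 and 2. Part (a) is proved in Section 4.1, and the remaining upper bounds follow from Proposition 4 and Lemma 2.

**Corollary 1.** *The optimal losses for RR, LRR, OR and LOR are those in the table of Section 1.*

*Proof.* RR and LRR are pencil parameters. RR is in case (a) exactly when $l_2=1$. LRR is never in case (a), because it is not a rational function. The level curves $\psi=z\ne1$ are the hyperbolas $p_1=zp_2/(1+(z-1)p_2)$, so OR and LOR are in case (c). ∎

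**Corollary 2.** *Let $\zeta$ be one of these four parameters, and let $A=1/n$. Consider sequences of valid procedures whose MSE (relative MSE for RR and OR) is $A(1+o(1))$ uniformly on $K$. Every such sequence has $\liminf\mathcal L_n/A>0$. Some such sequence has $\mathcal L_n=O(A)$, with that error at most $A$ on $K$ for large $n$.*

The proof is given at the end of Section 4.

## 3 Lower bounds on the loss

Throughout this section, $n$ runs through a subsequence of a sequence of size $n$ along which $\mathcal L_n\to0$. The method is to take finite differences of (3) in $p$ while keeping the data fixed. No differentiability of $m$ is needed.

### 3.1 Comparison of neighbouring parameter values

Let $\delta\asymp n^{-1/2}$. Let $p^0$, which may depend on $n$, stay in a compact subset of the interior of $K$.

For two points within $O(\delta)$ of $p^0$, Wald's identity shows that the Kullback–Leibler divergence between the laws $P,P'$ of the stopped data is $O(n\delta^2)=O(1)$. Every event $E$ satisfies
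$$
P(E)\log\frac1{P'(E)}\le \mathrm{KL}(P\,\|\,P')+\log2,
$$
so these laws are mutually contiguous. The symbols $o_P$ and $O_P$ therefore have the same meaning at all such points.

Put $T=\hat\zeta-\zeta(p^0)$. By (2), $T=O_P(\delta)$.

**Lemma 3.** *Let $a_n,b_n$ and $\epsilon_n>0$ be non-random. If $a_nT+b_n=o_P(\epsilon_n)$, then $\delta a_n$ and $b_n$ are $o(\epsilon_n)$. The same holds with $O_P$ and $O$.*

*Proof.* Otherwise, divide by $\max(\delta|a_n|,|b_n|)$ and pass to a subsequence. This gives $aT/\delta+b\to0$ in probability with $(a,b)\neq(0,0)$. Then $a\ne0$, and $T/\delta$ converges in probability to a constant.

By contiguity it converges to the same constant under $p^0+(k\delta,0)$, for every fixed $k$. At that point the variance of $T/\delta$ has a bound independent of $k$, while by (1) its mean has absolute value at least $ck$. For large $k$ this contradicts Chebyshev's inequality. ∎

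### 3.2 Loss below order $n^{-1}$

**Proposition 1.** *If $\mathcal L_n=o(n^{-1})$, then $\zeta$ is a pencil parameter. Moreover, $m(p)/m(p')\to\nu(p)/\nu(p')$ for $p,p'$ in any open rectangle contained in $K$, where $\nu$ is the natural profile.*

*Proof.* By (3), $Q(p)=o_P(1)$ at points within $O(\delta)$ of $p^0$. Fix $e$ such that $\zeta'=\partial_e\zeta(p^0)$ stays away from zero. Write $\zeta''=\partial_e^2\zeta(p^0)$, $m_0=m(p^0)$ and $m_\pm=m(p^0\pm\delta e)$.

At $p^0+xe$, the sum in (3) is
$$
\sum_i\zeta_i(p^0+xe)\big(s_i-p_i^0t_i-xe_it_i\big),
$$
where $s_i-p_i^0t_i=O_P(\sqrt n)$ and $t_i=O_P(n)$. The second difference of (3) over $x=-\delta,0,\delta$ is therefore
$$
\begin{aligned}
&(m_++m_--2m_0)T-(m_+-m_-)\delta\zeta'-\tfrac12(m_++m_-)\delta^2\zeta''\\
&\qquad=-2\delta^2\sum_ie_i\,\partial_e\zeta_i(p^0)\,t_i+o_P(1).
\end{aligned}\tag{5}
$$
The right-hand side is $O_P(1)$. By Lemma 3, both $m_++m_--2m_0$ and $m_+-m_-$ are $O(\sqrt n)$. Thus $m_\pm=m_0+O(\sqrt n)$.

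By (1), this applies when $e$ is the $i$-th coordinate vector. For that choice, the first difference of (3) reads
$$
(m_+-m_0)T-m_+\delta\,\zeta_i(p^0)=-\delta\,\zeta_i(p^0)\,t_i+O_P(1).
$$
Hence $t_i=m_0+O_P(\sqrt n)$ for $i=1,2$.

For general $e$, the right-hand side of (5) is now $-2\delta^2m_0\zeta''+o_P(1)$. A second use of Lemma 3 gives $(m_+-m_-)\delta\zeta'=m_0\delta^2\zeta''+o(1)$, so
$$
\log m_+-\log m_-=\delta\,\zeta''/\zeta'+o(\delta). \tag{6}
$$

Consider a segment $[p,p+e]$ in the interior of $K$ on which $\partial_e\zeta\neq0$. Since the sequence $p^0$ was arbitrary, (6) holds uniformly on this segment. Take $\delta=1/(2\lceil\sqrt n\rceil)$ and add (6) over consecutive subsegments. The result is
$$
\frac{m(p+e)}{m(p)}\to\left(\frac{\partial_e\zeta(p+e)}{\partial_e\zeta(p)}\right)^{1/2}. \tag{7}
$$

Fix a point $p'$ in the rectangle. Applying (7) to horizontal and vertical segments shows that $m(p)/m(p')$ tends to a positive analytic function $\nu(p)$. Applying it to other short segments and differentiating gives (4) whenever $\partial_e\zeta\ne0$, and then for all $e$ by continuity. Lemma 2 completes the proof. ∎

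### 3.3 Loss below order $n^{-2}$

**Proposition 2.** *If $\mathcal L_n=o(n^{-2})$, then $\zeta$ is as in Theorem 1(a).*

*Proof.* Take $\delta=n^{-1/2}$, so that now $Q(p)=o_P(\delta)$. By Proposition 1 and Lemma 2, on a small open subset of $K$ one has $\zeta=f(\rho)$, where
$$
\rho=L_1/L_2,\qquad L_1=a_0+a_1p_1+a_2p_2,\qquad L_2=c_0+c_1p_1+c_2p_2>0.
$$
Define
$$
\mu=mL_2/f'(\rho),\qquad \kappa=(a_1-\rho c_1)p_1,\qquad D=t_1-t_2,
$$
$$
X_1=a_0t_2+a_1s_1+a_2s_2,\qquad X_2=c_0t_2+c_1s_1+c_2s_2.
$$
Since $\zeta_i=f'(\rho)(a_i-\rho c_i)/L_2$, equation (3) becomes
$$
\mu\,\big(\hat\zeta-f(\rho)\big)=X_1-\rho X_2-\kappa D+o_P(\delta),\qquad |\mu|\asymp n.
$$

By (1), $\partial\rho/\partial p_2\ne0$ and $a_1-\rho c_1\ne0$, so $(\rho,\kappa)$ are local coordinates. Fix $p^0$, with coordinates $(\rho^0,\kappa^0)$. Let $\mu_{jk}$ be the value of $\mu$ at $(\rho^0+j\delta,\kappa^0+k\delta)$, and let $\gamma_j=f(\rho^0+j\delta)-f(\rho^0)$. For $j=0,\dots,3$ and $k=0,1$,
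$$
\mu_{jk}(T-\gamma_j)=X_0-j\delta X_2-k\delta D+o_P(\delta), \tag{8}
$$
where $X_0$ does not depend on $j$ or $k$.

*Step 1: $f$ is linear-fractional.* Take second differences of (8) in $j$, with $k=0$. By Lemma 3, the second differences of $\mu_{j0}$ are $o(1)$ and those of $\mu_{j0}\gamma_j$ are $o(\delta)$. As $\gamma_0=0$, the latter gives $\mu_{j0}\gamma_j=j\mu_{10}\gamma_1+o(\delta)$.

Let $\omega(x)=x/(f(\rho^0+x)-f(\rho^0))$, which is analytic at $0$. Then
$$
\mu_{j0}=\frac{\mu_{10}\gamma_1}{\delta}\,\omega(j\delta)+o(1),\qquad j=1,2,3. \tag{9}
$$
The second difference of (9) gives $\mu_{10}\gamma_1\delta\,(\omega''(0)+o(1))=o(1)$. Since $|\mu_{10}\gamma_1\delta|\asymp1$, it follows that $\omega''(0)=0$, that is, $2f'f'''=3(f'')^2$ at $\rho^0$.

The point $p^0$ was arbitrary, so the Schwarzian derivative of $f$ vanishes on an interval, and $f$ is linear-fractional. After redefining $L_1$ and $L_2$, it can be assumed that $f(\rho)=\rho$, still with $L_2>0$.

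*Step 2: two linear constraints on the data.* Now $\gamma_j=j\delta$ and $\omega\equiv1$. By (9) and the estimate on second differences, $\mu_{10}-\mu_{00}=o(1)$. The first difference of (8) in $j$ then gives
$$
X_2=\mu_{00}+o_P(1).
$$
The first differences in $k$ are
$$
(\mu_{j1}-\mu_{j0})(T-j\delta)=-\delta D+o_P(\delta),\qquad j=0,1.
$$
Subtracting these two equations and using Lemma 3 gives $\mu_{11}-\mu_{10}=o(1)$. Hence $D=o_P(1)$.

Since $l_1l_2D$ is an integer, $D=0$ with probability tending to one. In that case $t_1=t_2$ is an integer, because $l_1,l_2$ are coprime. Then $X_2$ is a position of the random walk
$$
R_t=L_2(Y_1)+\dots+L_2(Y_t),
$$
defined on the infinite data streams. Consequently, under $p^0$,
$$
\inf_t|R_t-\mu_{00}|\to0\ \text{ in probability},\qquad\text{while }\mu_{00}\to\infty. \tag{10}
$$

*Step 3: the steps of the walk.* The walk has positive drift $L_2(p^0)$. Let $d>0$ be its largest possible step. Suppose that some possible step $d'$ lies at distance $2\epsilon>0$ from $d\mathbb Z$.

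When the walk first exceeds $\mu_{00}-2d$, it is at some $x\le\mu_{00}-d$. One of the sets $x+d\mathbb Z$ and $x+d'+d\mathbb Z$ is at distance at least $\epsilon$ from $\mu_{00}$. With probability bounded away from zero, the walk takes the step $d'$ if needed to enter that set, takes steps $d$ until it is above $\mu_{00}$, and never afterwards falls below the position reached. This contradicts (10). Thus $L_2/d$ takes integer values on $\mathcal Y$, with maximum $1$.

By analyticity, $\zeta L_2=L_1$ on $\Omega$. If $L_2$ had a zero in $\Omega$, then $L_1$ would vanish on the same line and $\zeta$ would be constant. Hence $L_2\ge0$ on $[0,1]^2$, and $L_2/d$ takes values in $\{0,1\}$ on $\mathcal Y$. The only non-zero affine functions with this property are $1$, and $p_i$ or $q_i$ with $l_i=1$. ∎

## 4 Estimators attaining the optimal order

### 4.1 Inverse sampling

In case (a) of Theorem 1, $\zeta=L_1/L_2$ with $L_2(Y_t)\in\{0,1\}$. Take groups until $\sum_tL_2(Y_t)=n$, and set $\hat\zeta=n^{-1}\sum_tL_1(Y_t)$. Then $m=n/L_2(p)$ and
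$$
\hat\zeta-\zeta=n^{-1}(\nabla L_1-\zeta\nabla L_2)\cdot\sum_t(Y_t-p).
$$
This is a linear combination of $U_1,U_2$. The procedure is therefore valid, and $\eta\equiv1$ by Lemma 1. This proves Theorem 1(a).

For RR with non-integer $\lambda$, a simple element-sampling variant attains the optimal order uniformly on $\Omega$. Choose an integer $r\ge1/\lambda$ and proceed as follows.

1. Sample population 2 until $r$ successes occur, using $N_2$ observations.
2. Round $\lambda N_2$ at random to an adjacent integer $N_1$, with conditional mean $\lambda N_2$.
3. Take $N_1$ observations from population 1, and output $\hat\theta=S_1N_2/(rN_1)$.

**Proposition 3.** *This procedure is valid for RR, and $1-\eta(p)\le(2\lfloor\lambda r\rfloor+1)^{-2}$ for every $p\in\Omega$.*

*Proof.* One has $\mathrm E[N_1]=\lambda\mathrm E[N_2]=\lambda r/p_2$ and $\mathrm E[\hat\theta\mid N_1,N_2]=p_1N_2/r$. Hence $\hat\theta$ is unbiased, and
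$$
\operatorname{Var}[\hat\theta]=\frac{\theta^2q_2}{r}+\frac{p_1q_1}{r^2}\,\mathrm E\!\left[\frac{N_2^2}{N_1}\right],\qquad \frac vm=\frac{\theta^2q_2}{r}+\frac{p_1q_1}{r^2}\,\frac{\mathrm E[N_2]}{\lambda}.
$$
If $\lambda N_2=a+x$ with $a$ an integer and $0\le x<1$, then
$$
\mathrm E\!\left[\frac{\lambda N_2}{N_1}\,\middle|\,N_2\right]=1+\frac{x(1-x)}{a(a+1)}\le\frac{1}{1-(2a+1)^{-2}}.
$$
The claim follows because $a\ge\lfloor\lambda r\rfloor$. ∎

For example, $\lambda=1/2$ and $r=20$ give efficiency above $99.7\%$ for all $p$.

### 4.2 Group sampling

**Proposition 4.** *Let $\nu$ be any smooth positive function on $\Omega$. Put $\beta=2$ if $\nu$ satisfies (4), and $\beta=1$ otherwise. There are valid group-sampling procedures with $m=n\nu+O(\sqrt n)$ on $K$ and $\mathcal L_n=O(n^{-\beta})$.*

The procedure computes a plug-in estimate and then removes its bias with additional groups. For $\beta=2$, only $O(1/n)$ additional groups are used on average. This requires the bias *and its first two derivatives* to be $O(n^{-2})$. The stopping rule is therefore smoothed, so that the discreteness of the data produces no rapidly oscillating terms in the bias.

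#### 4.2.1 Stopping rule

Choose a closed rectangle $K'\subset\Omega$ with $K$ in its interior. Let $u$ be smooth and positive on $[0,1]^2$ and equal to $1/\nu$ near $K'$. Let $\tilde\zeta$ be smooth, compactly supported in $\Omega$, and equal to $\zeta$ near $K'$.

For $x=(x_0,x_1,x_2)$ with $x_0>0$ and $0\le x_i\le l_ix_0$, define
$$
\hat p(x)=\left(\frac{x_1}{l_1x_0},\frac{x_2}{l_2x_0}\right),\qquad h(x)=x_0\,u(\hat p(x)).
$$
The function $h$ is homogeneous of degree one and has bounded gradient. Let $W_t\in\mathbb Z^3$ consist of $t$ and the two success counts after $t$ groups. Put $Z_0=0$ and
$$
Z_t=h(W_t)=t\,u(\bar Y_t),\qquad M_t=\log\sum_{k=0}^te^{Z_k}.
$$

Let $V$ be independent of the data, with a density of the form
$$
\varphi(y)=\int e^{\mathrm i\xi y}\hat\varphi(\xi)\,d\xi,
$$
where $\hat\varphi$ is smooth and supported in $|\xi|\le\pi/\sup|\nabla h|$. The normalized squared modulus of the Fourier transform of a narrow smooth bump is such a density. Its tails decay faster than any power. The number of groups is
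$$
G=\min\{t\ge1:M_t>n+V\}. \tag{11}
$$

**Lemma 4.** *The following hold uniformly for $p\in K'$.*

*(i) In every $L^k$ with $k<\infty$: $G=O(n)$, $\bar Y_G-p=O(n^{-1/2})$ and $Z_G-n=O(1)$.*

*(ii) There are smooth functions $g_0,g_1,\dots$ such that, for every $M$,*
$$
\mathrm E_p[\tilde\zeta(\bar Y_G)]=\sum_{k<M}g_k(p)\,n^{-k}+O(n^{-M})\qquad\text{in }C^2(K').
$$

*In addition, $\mathrm E_p[G]$ and $\mathrm E_p[\tilde\zeta(\bar Y_G)]$ are smooth on $\Omega$.*

The proof is in the Appendix.

For $p\in K'$ and $y\in[0,1]^2$, Taylor's formula gives
$$
u(y)\big(\tilde\zeta(y)-\zeta(p)\big)=u(p)\nabla\zeta(p)\cdot(y-p)+O(|y-p|^{\beta+1}).
$$
Indeed, with $e=y-p$ the quadratic term is $\frac12u\,\partial_e^2\zeta+\partial_eu\,\partial_e\zeta$, which vanishes under (4). Put $y=\bar Y_G$ and multiply by $G$. Replacing $Z_G$ by $n$ on the left adds an error $O(|Z_G-n|\,|\bar Y_G-p|)$. Lemma 4(i) then yields
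$$
\tilde\zeta(\bar Y_G)-\zeta(p)=\frac{u(p)}n\,\nabla\zeta(p)\cdot\sum_{t\le G}(Y_t-p)+O_{L^2}\big(n^{-(\beta+1)/2}\big). \tag{12}
$$

The sum has mean zero. Comparing with Lemma 4(ii) shows that $g_0=\zeta$, and that $g_1=0$ if $\beta=2$. Hence the function $b(p)=\zeta(p)-\mathrm E_p[\tilde\zeta(\bar Y_G)]$, which is determined by the design, satisfies
$$
\|b\|_{C^2(K')}=O(n^{-\beta}). \tag{13}
$$

#### 4.2.2 Removal of the bias

The next lemma uses the multilevel estimator of Blanchet and Glynn (2015).

**Lemma 5.** *Let $\phi\in C^2(\Omega)$ satisfy the growth bound in (1). For each integer $k\ge1$ there is an estimator $\hat\phi_k$ that is unbiased for $\phi$ on $\Omega$, has locally bounded variance, and uses $4k$ groups on average. Moreover:*

*(i) If $\phi$ has compact support in $\Omega$, then $\mathrm E[\hat\phi_1^2]\le C\|\phi\|_{C^2}^2$.*

*(ii) If $\phi$ vanishes on a neighbourhood of $K$, then $\mathrm E[\hat\phi_k^2]\le Ce^{-ck}$ on $K$. The constants depend on $\phi$ only through that neighbourhood and the growth bound.*

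*Proof.* Set $\phi=0$ on the boundary of the square, so that $|\phi(\bar Y_t)|\le Ct^C$. Given $2^jk$ groups with mean $\bar Y$, whose two halves have means $\bar Y'$ and $\bar Y''$, let
$$
\Delta_j=\phi(\bar Y)-\tfrac12\big(\phi(\bar Y')+\phi(\bar Y'')\big).
$$
Choose $j\ge1$ with probability $2\cdot3^{-j}$, take $2^jk$ groups, and output $\hat\phi_k=\phi(\bar Y_k)+3^j\Delta_j/2$. The average number of groups is $4k$.

If $\bar Y',\bar Y''$ lie in a small disc around $p$, then $|\Delta_j|\le C|\bar Y'-\bar Y''|^2$. By Hoeffding's inequality, the complementary event has probability at most $C\exp(-c2^jk)$. Thus $\mathrm E[\Delta_j^2]=O(4^{-j})$ locally uniformly, and $\sum_j3^j\mathrm E[\Delta_j^2]$ is locally bounded. The mean of $\hat\phi_k$ telescopes to $\lim_j\mathrm E[\phi(\bar Y_{2^jk})]=\phi(p)$.

In case (i), $|\Delta_j|\le C\|\phi\|_{C^2}|\bar Y'-\bar Y''|^2$ holds always. In case (ii), $\phi(\bar Y_k)$ and $\Delta_j$ vanish outside events of probability at most $Ce^{-ck}$ and $C\exp(-c2^jk)$ respectively. Both bounds follow. ∎

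#### 4.2.3 Estimation efficiency

*Proof of Proposition 4.* Let $\chi$ be smooth, supported in $K'$, and equal to $1$ near $K$. After stopping at $G$, make two independent random corrections to $\tilde\zeta(\bar Y_G)$, using fresh groups.

- With probability $n^{1-\beta}$, estimate $\chi b$ by Lemma 5 with $k=1$, and add $n^{\beta-1}$ times the result.
- With probability $n^{-2}$, estimate $(1-\chi)b$ by Lemma 5 with $k=n$, and add $n^2$ times the result.

Since $\tilde\zeta$ is bounded, $b$ satisfies the growth bound uniformly in $n$. The corrected estimator $\hat\zeta$ is unbiased on all of $\Omega$, and the procedure is valid. It uses $4n^{1-\beta}+4/n$ additional groups on average. Since $G=Z_G/u(\bar Y_G)$, Lemma 4(i) gives $m=n\nu+O(\sqrt n)$ on $K$.

By (13) and Lemma 5, the corrections have second moments $O(n^{-\beta-1})$ and $O(n^2e^{-cn})$ on $K$. Extending the sum in (12) over the additional groups changes that term by a variable with second moment $O(n^{-2}\cdot n^{1-\beta})$. The extended sum is $(U_1,U_2)$.

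Lemma 1 therefore gives $\operatorname{Var}[\hat\zeta]-v/m=O(n^{-\beta-1})$ on $K$. As $v/m\asymp1/n$, the loss is $O(n^{-\beta})$. ∎

This completes the proof of Theorem 1.

*Proof of Corollary 2.* Let $\tilde v=v/\zeta^2$ for RR and OR, and $\tilde v=v$ for LRR and LOR. The condition on the MSE means that $m\eta=n\tilde v\,(1+o(1))$ on $K$.

If $\mathcal L_n=o(A)$ along a subsequence, that subsequence has size $n$ and Proposition 1 applies. This is impossible for OR and LOR, which are not pencil parameters. For RR and LRR it makes
$$
\tilde v=\frac{q_1}{l_1p_1}+\frac{q_2}{l_2p_2}
$$
proportional to the natural profile on a rectangle, and hence on $\Omega$. That is also impossible, since $\tilde v\to0$ as $p\to(1,1)$ while both natural profiles tend to $1$.

For the upper bound, apply Proposition 4 with $\nu=\tilde v$ and with $n$ replaced by $\lceil n+C\sqrt n\rceil$, for a large constant $C$. ∎

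## 5 Conclusions

For the analytic parameters and valid procedures considered here, the optimal loss of efficiency is zero, of order $n^{-2}$, or of order $n^{-1}$. Three obstructions account for this:

- Level curves that do not form a pencil force order $n^{-1}$.
- A non-zero Schwarzian derivative, as for LRR, forces order $n^{-2}$.
- Overshoot of a random walk, as for RR with a non-integer ratio, also forces order $n^{-2}$.

A loss below order $n^{-1}$ also fixes how the sample size depends on $p$. For RR and LRR that dependence is incompatible with an asymptotically constant MSE (relative for RR). Thus order $A$ is the limit, for all four parameters, when the error tracks a target $A$.

Apart from the inverse sampling procedures of Section 4.1, the bounds have constants that depend on $K$, and no uniformity up to the boundary is claimed. The procedure of Section 4.2 establishes attainability and has not been tuned for practical sample sizes. The best constants and the classification for irrational ratios remain open.

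## Appendix: Proof of Lemma 4

### A.1 Moment bounds

Since $u$ is bounded above and below and $\nabla h$ is bounded,
$$
ct\le Z_t\le M_t\le Ct,\qquad |Z_t-Z_{t-1}|\le C.
$$
Thus $G\le C(n+|V|)$, and $cn\le G\le Cn$ except with probability $O(n^{-\infty})$. The bounds on $G$ and $\bar Y_G-p$ follow, the latter by the maximal form of Hoeffding's inequality.

Given $V$, a bounded function of the stopped data depends on at most $C(n+|V|)$ observations. Its conditional mean is a polynomial in $p$, with derivatives of order $k$ bounded by $C_k(n+|V|)^k$ times its supremum. This proves the smoothness assertions, and also
$$
\big\|\mathrm E_p[\tilde\zeta(\bar Y_G)]\big\|_{C^3(K')}=O(n^3). \tag{14}
$$

Given the data streams, the probability that $G=t$ is
$$
w_t=\int_{M_{t-1}}^{M_t}\varphi(y-n)\,dy,
$$
apart from an additional $\Pr[V<-n]=O(n^{-\infty})$ when $t=1$. Here $M_t-M_{t-1}\le e^{-(M_{t-1}-Z_t)}$ and $M_{t-1}-Z_t\ge-C$. Hence, for every $k$,
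$$
w_t\le C_k\,e^{-(M_{t-1}-Z_t)}(1+|M_{t-1}-n|)^{-k-2}\le C_k'\,(1+|Z_t-n|)^{-k-2}.
$$
To bound $\mathrm E|Z_G-n|^k$ it is therefore enough to bound $\sum_t\mathrm E[(1+|Z_t-n|)^{-2}]$.

Indices outside a suitable interval $[cn,Cn]$ contribute $O(1)$, because $Z_t\asymp t$. For a small fixed $\epsilon$, let $\tau$ be the first $t\ge cn$ with $|\bar Y_t-p|>\epsilon$. The probability that $\tau<\infty$ is exponentially small in $n$.

For $cn\le t<\tau$, the increment $Z_{t+1}-Z_t$ is bounded and has conditional mean
$$
u(\bar Y_t)+\nabla u(\bar Y_t)\cdot(p-\bar Y_t)+O(1/t)\ge c.
$$
By Azuma's inequality, after a visit to a unit interval, the probability of being in it $j$ steps later and before $\tau$ is at most $Ce^{-cj}$. The expected number of visits to each unit interval in this time range is thus bounded. The sum is $O(1)$, which proves (i).

### A.2 Expansion of the mean

The following facts are used (Hörmander, 1990, theorems 7.7.1 and 7.7.5). Let $a$ be smooth and supported in a compact set $X\subset\mathbb R^d$. Let $\Phi$ be smooth near $X$, with $\operatorname{Im}\Phi\ge0$.

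- **(P1)** If $|\nabla\Phi|\ge c$ on $X$, then $\int ae^{\mathrm i\omega\Phi}=O(\omega^{-\infty})$ as $\omega\to\infty$, uniformly for $\Phi$ in a bounded subset of $C^\infty$.
- **(P2)** Suppose $\Phi$ has a single critical point in $X$, at which $\Phi=0$ and the Hessian is non-singular. Then $\omega^{d/2}\int ae^{\mathrm i\omega\Phi}$ has an asymptotic expansion in non-negative integer powers of $1/\omega$. If $\Phi$ depends smoothly on a parameter in a compact set, the expansion is uniform and its coefficients are smooth in that parameter.

*Step 1: reduction to the most recent groups.* Choose a smooth $\chi_0$ with compact support in $(0,\infty)$ such that $\chi_0(G/n)=1$ whenever $|V|\le n/2$. Then
$$
\mathrm E[\tilde\zeta(\bar Y_G)]=\sum_t\chi_0(t/n)\,\mathrm E[\tilde\zeta(\bar Y_t)\,w_t]+O(n^{-\infty}). \tag{15}
$$
For fixed $t\asymp n$, define
$$
d_j=Z_t-Z_{t-j},\qquad z_j=\log\sum_{k=1}^je^{-d_k},\qquad \Gamma(\xi,z)=\int_z^{\log(1+e^z)}e^{\mathrm i\xi y}\,dy.
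$$
Since $M_{t-1}-Z_t=z_t$,
$$
w_t=\int\hat\varphi(\xi)\,e^{\mathrm i\xi(Z_t-n)}\,\Gamma(\xi,z_t)\,d\xi. \tag{16}
$$
All $z_j$ are at least $-C$. For $z\ge-C$ and bounded $\xi$, the function $\Gamma$ and all its derivatives are bounded, because the length of the integration interval decays exponentially in $z$.

Let $J=\lfloor n^{1/3}\rfloor$. Except with probability $O(n^{-\infty})$, every sum of $j$ consecutive terms $Y_k-p$ among the first $Cn$ has norm at most $\sqrt j\log n$. On this event, $d_j=ju(p)+o(j)$ uniformly for $J<j\le t$, for the following reasons.

- If $j\le t/2$, then $\nabla h=\nabla h(1,l_1p_1,l_2p_2)+o(1)$ on the segment from $W_{t-j}$ to $W_t$, and Euler's identity applies.
- If $j>t/2$, it suffices that $Z_k=ku(p)+O(\sqrt n\log n)$ for all $k\le t$.

Thus $z_t$ can be replaced by $z_J$ in (16), at a cost of $O(n^{-\infty})$ in (15).

*Step 2: expansion given the counts.* Given $W_t=(t,S_1,S_2)$, the last $j$ groups have success counts $y_1,\dots,y_j\in\mathbb Z^2$ with probability
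$$
P_j=\prod_{i=1}^2\left[\frac{(S_i)_{\sigma_i}\,(l_it-S_i)_{jl_i-\sigma_i}}{(l_it)_{jl_i}}\prod_{k=1}^j\binom{l_i}{y_{ki}}\right],\qquad \sigma_i=\sum_{k\le j}y_{ki},
$$
where $(\cdot)_k$ is a falling factorial. Write $W_t=x/\epsilon$ and $\sigma=(j,\sigma_1,\sigma_2)$. Then
$$
d_j=\int_0^1\nabla h(x-s\epsilon\sigma)\cdot\sigma\,ds.
$$

Let $x$ range over a small compact neighbourhood of the support of $\chi_0(x_0)\tilde\zeta(\hat p(x))$, and let $0\le\epsilon\le c/j^2$. On this range, the two formulas define smooth functions of the real variables $(x,\epsilon)$, with three properties.

1. Up to a constant, $P_j$ is a quotient of products of $O(j)$ factors. Each factor is a linear form in $x$, bounded away from zero, minus $\epsilon$ times an integer of size $O(j)$. Hence $P_j$ and each of its derivatives are bounded by $P_j|_{\epsilon=0}$ times a polynomial in $j$.

2. Each derivative of $d_j$ or $z_j$ is bounded by a polynomial in $j$. For $j\ge2$,
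$$
z_j-z_{j-1}=\log(1+e^{-d_j-z_{j-1}}),\qquad d_j+z_{j-1}\ge\max(d_j,0)-C.
$$
Hence $\Gamma(\xi,z_j)-\Gamma(\xi,z_{j-1})$ and each of its derivatives are bounded by $\min(1,e^{-d_j})$ times a polynomial in $j$.

3. $P_j|_{\epsilon=0}$ is the law of $j$ independent groups with parameter $\hat p(x)$. Under this law, $d_j=\nabla h(x)\cdot\sigma+O(1)$ is, up to a bounded error, a sum of $j$ bounded independent terms with mean $u(\hat p(x))\ge c$. By Hoeffding's inequality, the mean of $\min(1,e^{-d_j})$ is at most $Ce^{-cj}$.

With the convention $\Gamma(\xi,z_0)=0$, set
$$
\alpha_j(x,\xi,\epsilon)=\sum_{y_1,\dots,y_j}P_j\,\big[\Gamma(\xi,z_j)-\Gamma(\xi,z_{j-1})\big].
$$
By these properties, $\alpha_j$ and each of its derivatives decay exponentially in $j$. For large $n$, $1/n\le c/j^2$ for all $j\le J$. Taylor's formula in $\epsilon$ then gives
$$
\mathrm E[\Gamma(\xi,z_J)\mid W_t=nx]=\sum_{j\le J}\alpha_j(x,\xi,1/n)=\sum_{k<M}\frac{n^{-k}}{k!}\sum_{j\ge1}\partial_\epsilon^k\alpha_j(x,\xi,0)+O(n^{-M}). \tag{17}
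$$
The remainder is uniform, and the coefficients are smooth in $(x,\xi)$.

*Step 3: summation over the counts.* Let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler divergence, and put
$$
I(x,p)=x_0\sum_il_i\,\mathrm{kl}(\hat p_i(x),p_i).
$$
By Stirling's series, $\Pr[W_t=nx]$ equals $n^{-1}e^{-nI(x,p)}$ times a uniform asymptotic series in powers of $1/n$, with coefficients smooth in $x$.

Insert this and (17) into (15) and (16). There are $O(n^3)$ lattice points. Thus, up to an error of any prescribed negative order, (15) is a finite sum of terms $n^{-k}\Sigma_n$ with integer $k\ge0$, where
$$
\Sigma_n=\frac1n\sum_{x\in\mathbb Z^3/n}\int a(x,\xi)\,e^{\mathrm in\Phi(x,\xi)}\,d\xi,\qquad \Phi=\xi\,(h(x)-1)+\mathrm i\,I(x,p).
$$
Each amplitude $a$ is smooth, compactly supported, and independent of $n$ and $p$. It vanishes when $\xi$ is outside the support of $\hat\varphi$. Poisson summation gives
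$$
\Sigma_n=n^2\sum_{\mathbf k\in\mathbb Z^3}\iint a(x,\xi)\,e^{\mathrm in(\Phi-2\pi\mathbf k\cdot x)}\,dx\,d\xi.
$$

For $\mathbf k\ne0$, the choice of $\hat\varphi$ ensures that $|\xi\nabla h-2\pi\mathbf k|\ge\pi|\mathbf k|$. Apply (P1) with $\omega=n|\mathbf k|$ and phase $(\Phi-2\pi\mathbf k\cdot x)/|\mathbf k|$. These terms add up to $O(n^{-\infty})$.

For $\mathbf k=0$, a critical point satisfies $\nabla I=0$, $\xi\nabla h=0$ and $h=1$. Since $I$ and $h$ are homogeneous of degree one, the only solution is
$$
x^*=(1,l_1p_1,l_2p_2)/u(p),\qquad\xi=0,
$$
and $\Phi=0$ there. The Hessian at this point is
$$
\begin{pmatrix}\mathrm i\,\nabla^2I&\nabla h\\ \nabla h^\intercal&0\end{pmatrix}.
$$
It is non-singular, because the kernel of $\nabla^2I$ is spanned by $x^*$ and $\nabla h\cdot x^*=1$. By (P2) with $d=4$, $\Sigma_n$ has an expansion in non-negative integer powers of $1/n$, uniform on $K'$ and with smooth coefficients.

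*Step 4: derivatives.* The preceding steps prove (ii) in the supremum norm. By (14), the remainder $r_M$ after $M$ terms has $C^3$ norm $O(n^3)$. The interpolation inequality
$$
\|r\|_{C^2(K')}\le C\,\|r\|_{C^0(K')}^{1/3}\,\|r\|_{C^3(K')}^{2/3}
$$
gives $\|r_M\|_{C^2(K')}=O(n^{2-M/3})$. Since $M$ is arbitrary, the expansion holds in $C^2(K')$. ∎
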